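\documentclass{llncs}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\mcf}[1]{\mathcal{#1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PI}{\mathcal{P}_I(\mathbf{A},\mathbf{b})}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\newenvironment{cpf}{\begin{trivlist}\item[]{\em Proof of Claim.}}{\hfill$\diamond$\end{trivlist}}

\title{Extended formulations for the integer hull of $\Delta$-modular regular cones with an excluded apex minor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
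\maketitle

\begin{abstract}
Paat, Walsh, and Xu describe the integer hull of a translated cone in $\R^n$ by an extended formulation of size $O(n^\Delta)$, provided that the constraint matrix is strictly $\Delta$-modular and its row matroid is cographic.
We remove $\Delta$ from the exponent, drop strictness, and allow every regular row matroid that excludes the graphic matroid of a fixed apex graph as a minor.
The size is $f(\Delta)n^{O(1)}$ in general, $\Delta^2n^{O(1)}$ in the strict case, and $O(\Delta n^2+\Delta^2)$ under the original hypotheses.
We also prove that no other minor-closed class of regular matroids admits such bounds.
\end{abstract}

\section{Introduction}

Given $\A\in\Z^{m\times n}$ of rank $n$ and $\mbf b\in\Z^m$, we study the integer hull
\[
\PI:=\conv\{\x\in\Z^n:\A\x\le\mbf b\}.
\]
The matrix $\A$ is {\bf $\Delta$-modular} if its $n\times n$ subdeterminants have absolute value at most $\Delta$, and {\bf strictly $\Delta$-modular} if they all lie in $\{0,\pm\Delta\}$.
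A well-known conjecture asserts that one can optimize over $\PI$ in polynomial time for each fixed $\Delta$.
Linear programming settles $\Delta=1$, and Artmann et al.~\cite{AWZ} settle $\Delta=2$.
For larger $\Delta$, there are algorithms for special classes of matrices; see, e.g.,~\cite{AFJ,FGH,FJWY,NNSZ}.

The polyhedral version of this question asks for a small {\bf extended formulation}, that is, a system of linear equations and inequalities whose solution set projects onto $\PI$.
The {\bf size} of the system is its number of inequalities.
Polynomial size is out of reach already for $\Delta=2$~\cite{CWZ,JSY}, and the facets in this case can be complicated~\cite{NNZ}.
Positive results therefore need more structure.
Conforti et al.~\cite{CFHW} obtain quadratic size for stable set polytopes of graphs without two disjoint odd cycles.

Paat, Walsh, and Xu~\cite{PWX} generalize the central case of~\cite{CFHW}.
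They assume that $\A$ is strictly $\Delta$-modular, that the row matroid $M(\A^\top)$ is cographic, and that $\mbf b$ lies in the column span $\Span(\A)$, so that $\A\x\le\mbf b$ defines a translated cone.
For fixed $\Delta$, they construct a formulation of size $O(n^\Delta)$.
To our knowledge, this is the strongest result of its kind.
They also observe, using~\cite{CWZ}, that `cographic' cannot be replaced by `regular' and, using~\cite{JSY}, that the assumption on $\mbf b$ cannot be omitted.

Their theorem leaves three questions.
Must the exponent grow with $\Delta$?
Is strictness needed?
Where is the boundary between the cographic and the regular case?
We answer the first two in the negative.
For formulations whose exponent does not depend on $\Delta$, we locate the boundary exactly among minor-closed classes.

\section{Results}

A graph is an {\bf apex graph} if deleting some vertex makes it planar.
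We write $M(F)$ for the graphic matroid of a graph $F$.

\begin{theorem}\label{thmMain}
Fix an apex graph $F$.
There are a constant $c$ and a computable function $f$ with the following property.
Let $\Delta\in\mathbb N$, let $\A\in\Z^{m\times n}$ have rank $n$, and let $\mbf b\in\Z^m$.
Suppose that
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\A$ is $\Delta$-modular,
\item $M(\A^\top)$ is regular and has no $M(F)$-minor, and
\item $\mbf b\in\Span(\A)$.
\end{enumerate}
Then $\PI$ has an extended formulation of size at most $f(\Delta)n^c$.
The size is
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item in $O(\Delta^2n^c)$ if $\A$ is strictly $\Delta$-modular,
\item at most $f(\Delta)n^2$ if $M(\A^\top)$ is cographic, and
\item in $O(\Delta n^2+\Delta^2)$ if both hold.
\end{enumerate}
The construction takes time $f(\Delta)$ times a polynomial in the input length.
In the strict case, it takes time polynomial in $\Delta$ and the input length.
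\end{theorem}

The hidden constants and polynomials depend only on $F$.
Since $K_5$ is an apex graph and cographic matroids have no $M(K_5)$-minor, part (c) covers exactly the setting of~\cite{PWX}.
It replaces $n^\Delta$ by a bound that is quadratic for every fixed $\Delta$ and remains polynomial when $\Delta$ is polynomial in $n$.
Condition (ii) also admits, for suitable $F$, the graphic matroids of all graphs on a fixed surface.

Our second result shows that an apex graph has to be excluded.
It needs no complexity assumption.

\begin{theorem}\label{thmLower}
For each $r\ge2$, there is some $\Delta\le8^{r^2}$ such that the following holds for infinitely many $n$.
There are a strictly $\Delta$-modular matrix $\A$ with $n$ columns and an integer vector $\mbf b\in\Span(\A)$ such that $M(\A^\top)$ is the graphic matroid of an apex graph and every extended formulation of $\PI$ has size at least $n^{r/7}$.
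\end{theorem}

Combining Theorem~\ref{thmMain} with Theorem~\ref{thmLower} for large $r$ gives a dichotomy.

\begin{corollary}\label{corDichotomy}
Let $\mcf M$ be a minor-closed class of regular matroids, and consider all pairs $(\A,\mbf b)$ with $M(\A^\top)\in\mcf M$ and $\mbf b\in\Span(\A)$.
The following are equivalent:
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item $M(F)\notin\mcf M$ for some apex graph $F$;
\item for some $f$ and $c$, the hull $\PI$ has an extended formulation of size at most $f(\Delta)n^c$ whenever $\A$ is $\Delta$-modular;
\item $\PI$ has an extended formulation of size polynomial in $\Delta$ and $n$ whenever $\A$ is strictly $\Delta$-modular.
\end{enumerate}
\end{corollary}

Although Condition (iii) cannot be omitted, it can be relaxed.

\begin{corollary}\label{corRHS}
Replace Condition (iii) by the assumption that $\mbf b-\mbf d\in\Span(\A)$ for a given $\mbf d\in\Z^m$ with $\|\mbf d\|_1\le k$.
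Then the bounds of Theorem~\ref{thmMain} hold with $2^k\Delta$ in place of $\Delta$ and $n+k$ in place of $n$.
\end{corollary}

We now outline the proof of Theorem~\ref{thmMain}.
Following~\cite{CFHW,PWX}, we pass to slack variables, where integrality becomes a constraint in a finite group.
In the cographic case the slack vectors are circulations.
A cycle can be summed arc by arc so that every partial sum violates at most two conservation equations.
Our main step is to show that, under Condition (ii), the slack space has a lifted system of equations with a similar property (Lemmas~\ref{lemNetwork} and~\ref{lemGroup}).
Only polynomially many partial sums are then needed, and Lemma~\ref{lemRules} turns them into a formulation.
In Section~\ref{secProof}, we reduce the non-strict case to boundedly many faces of strict instances.

Several ingredients come from earlier work.
Tracking partial sums in a finite group goes back to Gomory~\cite{Gomory}.
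Lemma~\ref{lemRules} is a version, allowing cycles, of the dynamic programming formulations of Martin et al.~\cite{MRC}.
Our networks resemble Forney's normal realizations of codes~\cite{Forney}.
Cuts on a surface are treated as dual circulations with homology constraints in~\cite{CEN,CFHJW}, and Fiorini et al.~\cite{FJWY} use dynamic programming over dual curves that run between vortices.
Aprile and Fiorini~\cite{AF} build formulations for independence polytopes along Seymour's decomposition.

\section{Preliminaries and notation}

We refer to~\cite{Oxley} for matroids and to~\cite{Schrijver} for polyhedra and totally unimodular (TU) matrices.
Unit vectors are denoted by $\e_i$.
For $\y\in\R^E$ and $X\subseteq E$, the restriction of $\y$ to $X$ is $\y_X$, and $\y(X):=\sum_{e\in X}y_e$.
For a subspace $\cL\subseteq\R^E$, we set $\cL|_X:=\{\y_X:\y\in\cL\}$.
Given a finite abelian group $\Gamma$, a homomorphism $\phi:\Z^E\to\Gamma$, and $g\in\Gamma$, define
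\[
\cS(\cL,\phi,g):=\conv\{\y\in\cL\cap\Z_+^E:\phi(\y)=g\}.
\]

A {\bf regular space} $\cL\subseteq\R^E$ is the column span of a TU matrix, and $M(\cL)$ is the row matroid of that matrix.
The spaces $\cL|_X$ and $\{\y_{E-Y}:\y\in\cL,\ \y_Y=\mbf0\}$ are regular, with matroids $M(\cL)|X$ and $M(\cL)/Y$.
An {\bf elementary vector} of $\cL$ is a nonzero vector of $\cL$ that has minimal support and entries in $\{0,\pm1\}$.
We use two classical facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Each integer vector $\y$ of a regular space is a sum of elementary vectors that {\bf conform} to $\y$, meaning that each of their nonzero entries has the sign of the corresponding entry of $\y$~\cite{Tutte}.
Integer vectors of $\cL|_X$ extend to integer vectors of $\cL$.
Hence, elementary vectors of $\cL|_X$ extend to elementary vectors of $\cL$.
\item If $M(\A^\top)$ is regular, then $\Span(\A)=\mbf D\cL$ for a regular space $\cL$ and a positive diagonal matrix $\mbf D$, both computable in polynomial time.
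Two regular spaces with the same matroid differ only by negating coordinates.
See~\cite[Sections 6.6 and 10.1]{Oxley}.
\end{enumerate}
In particular, a regular space with a graphic matroid is the {\bf tension space} of an oriented graph $G$, which consists of the vectors $(\pi_v-\pi_u)_{uv\in E(G)}$ for $\pi\in\R^{V(G)}$.
Each of its elementary vectors arises from some $\pi\in\{0,1\}^{V(G)}$.
A regular space with a cographic matroid is the space of circulations of an oriented graph, and its elementary vectors are supported on cycles.

A set $K\subseteq E$ is a {\bf clique} of $\cL$ if $\cL|_K$ is the tension space of a complete graph.
The cliques with at most three elements are the empty set, the non-loop elements, and the triangles of $M(\cL)$.
Let $\cL_i\subseteq\R^{E_i}$ be regular for $i=1,2$.
If $K=E_1\cap E_2$ is a clique of both spaces and $\cL_1|_K=\cL_2|_K$, then we write
\[
\cL_1\oplus_K\cL_2:=\{\y\in\R^{E_1\cup E_2}:\y_{E_1}\in\cL_1,\ \y_{E_2}\in\cL_2\}.
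\]
For tension spaces, this corresponds to gluing two graphs along a complete subgraph without deleting edges.

\section{Lemmas for Theorem~\ref{thmMain}}

The first lemma converts a set of permitted additions into a formulation.
Its unit vectors are indexed by the finitely many group elements that occur.

\begin{lemma}\label{lemRules}
Let $\Lambda$ be an abelian group, let $q_1,\dots,q_t,q^*\in\Lambda$, and let $\Omega\subseteq\Lambda\times\Lambda$ be finite.
Set $\mcf Y:=\{\alpha\in\Z_+^t:\sum_i\alpha_iq_i=q^*\}$.
Let $\mcf T$ be the set of $\alpha\in\R_+^t$ for which some $\beta\in\R_+^\Omega$ satisfies
\begin{equation}\label{eqRules}
\sum_{i=1}^t\alpha_i\e_{q_i}+\sum_{(q,q')\in\Omega}\beta_{q,q'}(\e_{q+q'}-\e_q-\e_{q'})=\e_{q^*}.
\end{equation}
Then $\mcf T\subseteq\conv\mcf Y$.
Moreover, $\mcf T$ contains every nonzero $\alpha\in\mcf Y$ for which the sum of $\alpha_i$ copies of each $q_i$ can be ordered and bracketed so that every addition $q+q'$ has $(q,q')\in\Omega$.
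\end{lemma}

\begin{proof}
For the second statement, let $\beta$ count the additions.

Every point of a rational polyhedron is a convex combination of its rational points.
For the first statement, it is therefore enough to consider a rational solution $(\alpha,\beta)$, say with common denominator $N$.
Create $N\alpha_i$ items with output $q_i$ and no input.
Create $N\beta_{q,q'}$ items with two input slots, labelled $q$ and $q'$, and output $q+q'$.
Finally, create $N$ final slots labelled $q^*$.
By~\eqref{eqRules}, there is a label-preserving bijection from outputs to slots.

From any item, repeatedly move to the owner of the slot that receives the current output.
Let $I_j$ be the set of items from which we reach the $j$th final slot, and let $I_0$ be the set of items from which we never reach a final slot.
The outputs of $I_j$ fill exactly the input slots of $I_j$, together with one final slot if $j\ge1$.
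Sum the labels on both sides and cancel the items that have inputs.
The items of $I_j$ without inputs then sum to $q^*$ if $j\ge1$, and to $0$ if $j=0$.
After merging $I_0$ into $I_1$, we have written $N\alpha$ as a sum of $N$ vectors of $\mcf Y$.
\qed
\end{proof}

We next generalize circulations.
A {\bf network} is a graph, possibly with loops and parallel edges, that has a real variable on each edge.
Each node holds a list of homogeneous linear equations with coefficients in $\{0,\pm1\}$ in the variables on its edges.
A {\bf flow} is a solution of all these equations.

Let $\cL$ be a regular space and $\cK$ a list of its cliques, with repetitions allowed.
Suppose that each entry $K$ of $\cK$ has its own node, called its {\bf port}.
Ports are pairwise non-adjacent and hold no equations, and the edges at the port of $K$ are labelled bijectively by $K$.
A flow {\bf agrees} with $\y\in\cL$ if each edge with label $e$ has value $y_e$.
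The network {\bf realizes $(\cL,\cK)$ with width $w$} if each node holds at most $w$ equations and
\begin{enumerate}[label=(N\arabic*),leftmargin=*]
\item every flow agrees with some vector of $\cL$, and
\item every elementary vector of $\cL$ agrees with a $\{0,\pm1\}$-valued flow whose nonzero edges form a graph of treewidth at most $w$.
\end{enumerate}
By negating variables, we may negate coordinates of $\cL$ or replace a label by a parallel element.
If $X$ contains every entry of $\cK$, then the same network realizes $(\cL|_X,\cK)$, by (F1).

\begin{remark}\label{remPorts}
To {\bf copy} a variable along a tree, we add a new edge for each edge of the tree and let each node equate the copies that it sees.
Ports can be installed in this way.
Suppose that each entry $K$ of $\cK$ has bounded size and is assigned to a node $v$.
Suppose also that the desired values $y_e$ for $e\in K$ are $\{0,\pm1\}$-combinations of a bounded set $J_v$ of variables at $v$.
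Attach to $v$ a path with one new node for each entry assigned to $v$, and copy $J_v$ along this path.
Join each port to its own path node, which holds the equations defining the port variables.
Each node receives a bounded number of equations.
Up to parallel edges we have only added pendant trees, so treewidth bounds are preserved.

For example, if $|E|$ is bounded, then we may start from one node with $|E|$ loops that holds a TU system with kernel $\cL$.
This realizes every $(\cL,\cK)$ with bounded width.
\hfill$\diamond$
\end{remark}

In the next lemma, $+$ denotes concatenation of lists.

\begin{lemma}\label{lemGlue}
Let $\cL=\cL_1\oplus_K\cL_2$ be regular.
Suppose that $N_i$ realizes $(\cL_i,\cK_i+K)$ with width $w\ge|K|$ for $i=1,2$.
Identify the two ports of $K$, and let the resulting node equate edges with equal labels.
This network realizes $(\cL,\cK_1+\cK_2)$ with width $w$.
\end{lemma}

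\begin{proof}
A flow agrees on $N_i$ with some $\y^i\in\cL_i$, and the new equations give $\y^1_K=\y^2_K$.
This proves (N1).

Let $\y\in\cL$ be elementary.
We claim that $\y_{E_1}$ is zero or elementary in $\cL_1$.
Otherwise, by (F1), it is the sum of two nonzero vectors of $\cL_1$ with disjoint supports.
Any two nonzero tensions of a complete graph have intersecting supports, so one of the two vectors vanishes on $K$.
Its extension by zero lies in $\cL$ and has smaller support than $\y$, a contradiction.
The same applies to $\y_{E_2}$.
Take the corresponding flows in $N_1$ and $N_2$.
Their supports share at most one node, so the union has treewidth at most $w$.
\qed
\end{proof}

For graphic matroids, we use the structure theorem for apex-minor-free graphs.
Call a simple graph $G$ a {\bf $k$-piece} if it has a set $Z$ of at most $k$ vertices such that $G-Z=G_0\cup G_1\cup\dots\cup G_p$, where $p\le k$ and the following hold.
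\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item The graph $G_0$, which may be empty, is embedded in a connected surface of Euler genus at most $k$.
Every triangle of $G_0$ bounds a face that is an open disc.
\item The {\bf vortices} $G_1,\dots,G_p$ are pairwise vertex-disjoint, and they are assigned pairwise disjoint closed discs in the surface.
The disc of $G_i$ meets $G_0$ exactly in the {\bf boundary vertices} $V(G_0)\cap V(G_i)=\{v_1,\dots,v_t\}$, which lie on its boundary in this order.
The graph $G_i$ has a path decomposition $B_1,\dots,B_t$ with $v_j\in B_j$ and $|B_j|\le k$.
\item Every neighbor of a vertex of $Z$ lies in $W:=Z\cup V(G_1)\cup\dots\cup V(G_p)$.
\end{enumerate}

\begin{lemma}[Theorem 12 in~\cite{DT} and the remark after it]\label{lemDT}
For each apex graph $F$ there is some $k$ such that every simple graph with no $F$-minor is obtained from $k$-pieces by clique-sums.
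The decomposition can be found in polynomial time.
\end{lemma}

\begin{lemma}\label{lemPiece}
Fix $k$.
Let $\cL$ be the tension space of a $k$-piece $G$, and let $\cK$ be a list of edge sets of complete subgraphs of $G$.
One can construct in polynomial time a network that realizes $(\cL,\cK)$ with width bounded in terms of $k$.
\end{lemma}

\begin{proof}
By Remark~\ref{remPorts}, we may assume that $|V(G)|>k+4$.
Then $G_0-W$ contains no $K_4$.
Indeed, the four faces of such a subgraph would make up the whole surface, so $G_0=K_4$ and there would be no vortices.
Let $U$ consist of $W$ and all its neighbors.
Each complete subgraph of $G$ either lies in $G[U]$, or lies in $G_0-W$ and has at most three vertices.
By (P3), each vertex of $U-W$ is joined to a boundary vertex by an edge of $G_0$.

Place a new vertex $h_i$, called a hub, in the disc of $G_i$, and join it to the boundary vertices of $G_i$.
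By adding polynomially many vertices and edges, extend the embedded graph to a simplicial triangulation $T$ in which each triangle of $G_0-W$ still bounds a face.
Let $T^*$ be the dual graph.
For $v\in V(T)$, let $C_v$ be the cycle of $T^*$ formed by the faces at $v$.
The nodes of our network are the faces of $T$ and one more node $\infty$.

\smallskip\noindent{\em Differences on the surface.}
For each edge $uv$ of $T$, put a variable $x_{uv}=-x_{vu}$ on the dual edge.
Each face requires that $\x$ sums to zero around its boundary.
Choose at most $k$ cycles of $T$ that, together with the face boundaries, span the real cycle space.
Also choose a path from $h_1$ to each other hub.
Copy each $x_{uv}$ from one of its faces to $\infty$, and let $\infty$ require that $\x$ sums to zero along each chosen cycle and path.
The solutions are exactly the vectors with $x_{uv}=\pi_v-\pi_u$, where $\pi\in\R^{V(T)}$ vanishes on the hubs.

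\smallskip\noindent{\em Potentials near the vortices.}
For the vortex $G_i$ with boundary $v_1,\dots,v_t$, let $f_j$ be the face that follows the edge $h_iv_j$ around $h_i$.
We assign a connected graph $Q_u$ to each $u\in U$.
If $u\in Z$, then $Q_u$ consists of $\infty$, all cycles $C_{h_i}$, and one fixed edge from $\infty$ to each of these cycles.
If $u\notin Z$, then $Q_u$ is the union of
\begin{itemize}
\item the cycle $C_u$, if $u\in V(G_0)$, and
\item the subpath of $C_{h_i}$ from $f_a$ through $f_{a+1},f_{a+2},\dots$ to $f_b$, if $u\in V(G_i)$ lies in exactly the bags $B_a,\dots,B_b$.
\end{itemize}
When both parts are present, $u=v_j$ for some $j$, and the parts meet in $f_j$.
A face has three corners, so each node lies in $O(k)$ of the graphs $Q_u$.
If $u,v\in U$ are adjacent in $G$, then $Q_u$ and $Q_v$ intersect.
This is because the edge $uv$ lies on a face, lies within a bag, or joins $Z$ to $W$.

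Every subgraph of $G$ has average degree $O(k)$, by Euler's formula and the bounds on $|Z|$ and $|B_j|$.
Hence complete subgraphs have $O(k)$ vertices, and we can order $U$ so that each vertex has $O(k)$ later neighbors.
Let $Q'_u$ be the union of $Q_u$ and all $Q_v$ such that $v\in U$ is an earlier neighbor of $u$.
Then $Q'_u$ is connected, and each node lies in $O(k^2)$ of these graphs.
Introduce a variable $\rho_u$ on a loop at some node of $Q'_u$, and copy it along a spanning tree of $Q'_u$.

For each boundary vertex $v$ of $G_i$, impose $\rho_v=x_{h_iv}$.
For each $u\in U-W$, choose a boundary neighbor $v$ and impose $\rho_u=\rho_v+x_{vu}$.
Each of these equations is held by a face containing the edge in question.
Together they say that $\rho=\pi$ on $U\cap V(G_0)$.
Thus, the flows are exactly those induced by functions $\pi$ on $V(T)\cup V(G)$ that vanish on the hubs.
Each node holds a bounded number of equations.

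\smallskip\noindent{\em Ports.}
If a complete subgraph lies in $G[U]$ and $v$ is its first vertex, then any node of $Q_v$ sees $\rho_u$ for all its vertices $u$.
We use $y_{uu'}=\rho_{u'}-\rho_u$ there.
Every other complete subgraph lies on a face of $T$, where we use $y_{uu'}=x_{uu'}$.
Remark~\ref{remPorts} installs the ports, and (N1) holds.

\smallskip\noindent{\em Treewidth.}
An elementary tension comes from some $\pi\in\{0,1\}^{V(G)}$.
Extend $\pi$ by zero to the new vertices.
The induced flow is $\{0,\pm1\}$-valued.
Deleting $\infty$ lowers the treewidth of its support by at most one.
Apart from loops, parallel edges, and pendant trees, the remaining support lies in the subgraph $Y_1\cup Y_2$ of $T^*$ defined as follows.
Let $U_0$ consist of the hubs and $U\cap V(G_0)$, and set $Y_1:=\bigcup_{v\in U_0}C_v$.
Let $Y_2$ consist of the dual edges with $x_{uv}\ne0$.

Every node has degree zero or two in $Y_2$, because $T$ is a triangulation and $\pi$ takes two values.
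Delete the components of $Y_1\cup Y_2$ that miss $Y_1$, which are cycles.
Suppress the remaining nodes outside $Y_1$, which have degree two.
It suffices to bound the treewidth of the resulting embedded graph.
Each $C_v$ with $v\in U_0$ still bounds a face, so we may insert $v$ there and join it to all nodes of $C_v$.
Now each boundary vertex is within distance two of a hub, each vertex of $U_0$ is within distance four, and every other vertex is within distance five.
There are at most $k$ hubs, so every component has diameter $O(k)$.
Graphs of bounded genus and bounded diameter have bounded treewidth~\cite{Eppstein}, which proves (N2).
\qed
\end{proof}

We use Seymour's decomposition theorem in the following form.
A matroid is {\bf internally 4-connected} if it is 3-connected and has no 3-separation with at least four elements on each side.

\begin{lemma}[Seymour~\cite{Seymour,SeymourH}]\label{lemSeymour}
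Let $\cL\subseteq\R^E$ be a regular space such that $M=M(\cL)$ is simple and $|E|>10$.
One of the following holds, and the corresponding graph or decomposition can be found in polynomial time:
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item $M$ is graphic;
\item $M$ is cographic and internally 4-connected;
\item $\cL$ is the restriction to $E$ of a regular space $\cL_1\oplus_K\cL_2$, where $|K|\le3$, each $M(\cL_i)$ is isomorphic to a minor of $M$, $\dim\cL_i<\dim\cL$, and $\dim\cL_1+\dim\cL_2\le\dim\cL+2$.
\end{enumerate}
\end{lemma}

We explain how this follows from the usual statements.
An internally 4-connected regular matroid is graphic, cographic, or the ten-element matroid $R_{10}$.
Any other simple regular matroid is a 1-, 2-, or 3-sum of two matroids isomorphic to minors of it, and simplicity makes both ranks smaller than its own.
Represent these two matroids by regular spaces, with signs chosen so that they agree on the common clique $K$.
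Then $\cL_1\oplus_K\cL_2$ is a regular space representing their generalized parallel connection~\cite{Brylawski}.
By (F2), its restriction to $E$ equals $\cL$ after negating coordinates.
For the algorithms, see~\cite{Truemper}.

\begin{lemma}\label{lemNetwork}
For each apex graph $F$ there is some $w$ with the following property.
Let $\cL\subseteq\R^E$ be a regular space whose matroid has no $M(F)$-minor, and let $\cK$ be a list of cliques with at most three elements each.
One can construct in polynomial time a network that realizes $(\cL,\cK)$ with width $w$.
\end{lemma}

\begin{proof}
Delete loops and keep one element of each parallel class, relabelling $\cK$ accordingly.
If $|E|\le10$, use Remark~\ref{remPorts}.
Otherwise, apply Lemma~\ref{lemSeymour}.

In outcome (1), $\cL$ is the tension space of a graph $G$ with no $F$-minor.
Perform the clique-sums of Lemma~\ref{lemDT} without deleting edges, which yields a supergraph of $G$.
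After discarding pieces contained in a neighboring piece, there are at most $|V(G)|$ pieces.
Assign each entry of $\cK$ to a piece containing it, and add each gluing clique to the lists of its two pieces.
Apply Lemma~\ref{lemPiece} to each piece, combine the networks by Lemma~\ref{lemGlue}, and restrict to $E$.

In outcome (2), $\cL$ is the space of circulations of a simple 3-connected graph $H$.
The triangles of $M(\cL)$ are the three-edge cuts of $H$, and each of them has a side that is a single vertex.
Otherwise, both sides induce connected graphs with at least three edges, because $H$ is simple with minimum degree at least three.
Adding one cut edge to the first side and two to the second would then give a forbidden 3-separation.
Subdivide each edge of $H$, and let each node hold its conservation equation.
Every nonempty entry of $\cK$ can be read at a node of degree at most three, so Remark~\ref{remPorts} applies.
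Elementary circulations are supported on cycles, which gives (N2).

In outcome (3), we distribute $\cK$ between the ground sets $E_1$ and $E_2$.
Only triangles need an argument.
Suppose that $\{a,b,e\}$ is a triangle with $a,b\in E_1$ and $e\in E_2-K$.
If $\y\in\cL_2$ vanishes on $K$, then its extension by zero lies in $\cL_1\oplus_K\cL_2$, so $y_e=\pm y_a\pm y_b=0$.
Thus $e$ is in the closure of $K$.
A regular matroid has no four-point line, so $e$ is parallel to an element of $K$, which we use as the label in place of $e$.
Now add $K$ to both lists, recurse, and apply Lemma~\ref{lemGlue}.

Gluing does not increase the width.
We only recurse when $|E|>10$, and then $\dim\cL\ge4$.
The dimension bounds in outcome (3) therefore show by induction that the recursion has at most $\max\{1,\dim\cL-2\}$ leaves.
Each leaf has at most $|E|$ elements and a list of length at most $|\cK|+\dim\cL$.
Hence, the construction is polynomial.
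\qed
\end{proof}

The last lemma replaces Lemma 6 in~\cite{PWX}.

\begin{lemma}\label{lemGroup}
For each apex graph $F$ there is a constant $c_0$ with the following property.
Let $\cL\subseteq\R^E$ be a regular space whose matroid has no $M(F)$-minor.
Let $\phi:\Z^E\to\Gamma$ be a homomorphism to a finite abelian group, and let $g\in\Gamma$.
Then $\cS(\cL,\phi,g)$ has an extended formulation of size in $O(|\Gamma|^2|E|^{c_0})$.
If $M(\cL)$ is cographic, then the size is in $O(|\Gamma||E|^2+|\Gamma|^2)$.
Both can be constructed in time polynomial in $|E|$ and $|\Gamma|$.
\end{lemma}

\begin{proof}
Discard the coordinates that vanish on $\cL$.
Apply Lemma~\ref{lemNetwork} to the list of all single elements, and identify $E$ with the set of port edges.
Let $\mbf R\in\{0,\pm1\}^{I\times J}$ be the matrix of all equations of the network, and let $\mbf R_j$ be the column of edge $j$.
We apply Lemma~\ref{lemRules} with $\Lambda=\Z^I\times\Gamma$ and $q^*=(\mbf0,g)$.
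The elements $q_i$, which we call generators, are
\[
(\mbf R_e,\phi(\e_e))\ \text{ for }e\in E,\qquad(\pm\mbf R_j,0)\ \text{ for }j\in J-E,\qquad\text{and}\quad(\mbf0,0).
\]
Let $\Sigma$ be the set of vectors in $\Z^I$ with at most $w(w+1)$ nonzero entries, each of absolute value at most $|J|$.
Set $\Omega:=(\Sigma\times\Gamma)^2$.
Since $|\Sigma|$ is polynomial in $|E|$, the system defining $\mcf T$ has the required size.
We claim that its projection onto the coordinates $\alpha_E$ is $\cS(\cL,\phi,g)$.

Each $\alpha\in\mcf Y$ defines a flow with port values $\alpha_E$.
Thus $\alpha_E\in\cL$ by (N1), and $\phi(\alpha_E)=g$.
By Lemma~\ref{lemRules}, the projection is contained in $\cS(\cL,\phi,g)$.

Conversely, let $\y\in\cL\cap\Z_+^E$ satisfy $\phi(\y)=g$.
By (F1), $\y$ is a sum of nonnegative elementary vectors.
Let $\z$ be one of them, and let $\x$ be the flow given by (N2).
Each nonzero edge $j$ of $\x$ corresponds to a generator with first component $x_j\mbf R_j$.
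Take a rooted tree decomposition of the support of $\x$ of width at most $w$, and assign each edge to one bag containing its ends.
Working from the leaves, form the total of each bag by adding, one at a time, the totals of its children and the generators assigned to it.

Consider a partial sum formed at some bag, and a network node $v$ outside that bag.
The partial sum includes either all or none of the nonzero edges at $v$.
Since $\x$ is a flow, the partial sum vanishes on the equations of $v$.
The nodes in the bag hold at most $w(w+1)$ equations.
Hence all operands lie in $\Sigma\times\Gamma$, and the total at the root is $(\mbf0,\phi(\z))$.
Starting from the generator $(\mbf0,0)$, add these totals over all summands $\z$ of $\y$.
By Lemma~\ref{lemRules}, $\y$ belongs to the projection.

If $\cL$ is the space of circulations of a digraph $(V,E)$, we may assume $|V|\le2|E|$ and use its incidence matrix as $\mbf R$.
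The generators are $(\mbf0,0)$ and $q_{uv}:=(\e_v-\e_u,\phi(\e_{uv}))$ for the arcs $uv$.
We can sum each directed cycle in the order of its arcs.
It is therefore enough to let $\Omega$ consist of the pairs
\[
\big((\e_u-\e_t,h),\,q_{uv}\big)\quad\text{and}\quad\big((\mbf0,h),(\mbf0,h')\big)
\]
for $t\in V$, $uv\in E$, and $h,h'\in\Gamma$.
There are at most $|\Gamma||V||E|+|\Gamma|^2$ such pairs.
\qed
\end{proof}

\section{A proof of Theorem~\ref{thmMain}}\label{secProof}

We may enlarge $F$, so we assume that it is a simple 3-connected apex graph.
Condition (ii) is then preserved by direct sums and by series and parallel extensions.

By Condition (iii), zero rows of $\A$ are redundant, and rows that are positive multiples of each other define the same inequality.
After deleting such rows, each parallel class of $M:=M(\A^\top)$ has at most two elements.
The standard bounds for simple regular and cographic matroids~\cite{Oxley} give $m\le n(n+1)$, and $m\le6n$ if $M$ is cographic.

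Set $E:=\{1,\dots,m\}$ and $\cV:=\Span(\A)$.
Choose a basis $B$ of $M$, with row submatrix $\A_B$.
Define
\[
\Gamma:=\Z^n/\A_B\Z^n,\qquad\phi(\y):=\y_B+\A_B\Z^n,\qquad g:=\phi(\mbf b).
\]
Note that $|\Gamma|\le\Delta$.
By Condition (iii), the map $\x\mapsto\mbf b-\A\x$ is an affine bijection from $\R^n$ to $\cV$.
It sends $\Z^n$ onto $\{\y\in\cV\cap\Z^E:\phi(\y)=g\}$.
Thus, it suffices to find a formulation of $\cS:=\cS(\cV,\phi,g)$.

If $\A$ is strictly $\Delta$-modular, then $\A\A_B^{-1}$ is TU, so $\cV$ is a regular space.
Lemma~\ref{lemGroup} then proves (a) and (c).

In general, write $\cV=\mbf D\cL$ as in (F2), and let $d_e$ be the diagonal entries of $\mbf D$.
As $B'$ ranges over the bases of $M$, the integer $|\det\A_{B'}|\in[1,\Delta]$ is proportional to $\prod_{e\in B'}d_e$.
Rescale $\mbf D$ on each connected component of $M$ so that it takes the value $1$ there; this does not change $\mbf D\cL$.
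Two elements $e,e'$ of one component lie in a common circuit, so some two bases differ by exchanging $e$ and $e'$.
Hence each $d_e$ is a ratio of two integers in $[1,\Delta]$.
Partition $E$ into classes $E_1,\dots,E_t$ according to the value of $d_e$, so that $t\le\Delta^2$.
With $r$ denoting the rank function of $M$, set $\lambda_i:=r(E_i)+r(E-E_i)-r(E)$.

\begin{claim}
We have $\lambda_i\le2\Delta$ for each $i$.
\end{claim}

\begin{cpf}
The number $\lambda_i$ is the difference between the largest and the smallest value of $|B'\cap E_i|$ over all bases $B'$.
A basis that does not have maximum weight for the weights $\log d_e$ can be improved by a single exchange.
Each improvement increases $|\det\A_{B'}|$, so fewer than $\Delta$ exchanges lead to a basis of maximum weight.
All bases of maximum weight have the same multiset of weights, and so they meet $E_i$ in the same number of elements.
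\end{cpf}

Let $\cL'$ be the direct sum of the spaces $\cL|_{E_i}$.
It is regular and contains both $\cL$ and $\cV$.
We now describe $\cV$ inside $\cL'$ by boundedly many new coordinates.
Choose $Y_i\subseteq E-E_i$ that extends a basis of $E_i$ to a basis of $M$, and choose $X_i$ that extends $Y_i$ to a basis of $E-E_i$.
Then $|X_i|=\lambda_i$.
Each $\mbf u\in\cL|_{E_i}$ has a unique extension $\z\in\cL$ with $\z_{Y_i}=\mbf0$, and we set $s_i(\mbf u):=\z_{X_i}$.
Let $X$ be a disjoint union of copies of the sets $X_i$, so that $|X|\le2\Delta^3$.
The maps $s_i$ combine into a linear map $s:\cL'\to\R^X$.
The space
\[
\widehat\cL:=\{(\y,s(\y)):\y\in\cL'\}\subseteq\R^E\times\R^X
\]
is regular, and its matroid is the direct sum of the minors $(M/Y_i)|(E_i\cup X_i)$.
This matroid has no $M(F)$-minor, and it is cographic if $M$ is.
By (F1), $s$ maps elementary vectors of $\cL'$ into $\{0,\pm1\}^X$.

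If $s_i(\mbf u)=\mbf0$, then the extension $\z$ vanishes on a basis of $E-E_i$, and hence on all of $E-E_i$.
Since $\mbf D$ is constant on $E_i$, it follows that $\ker s\subseteq\cL\cap\cV$.
Therefore,
\begin{equation}\label{eqV}
\cV=\{\y\in\cL':s(\y)\in\cV_0\},\qquad\text{where }\cV_0:=s(\cV).
\end{equation}

\begin{claim}
There is an integer $\kappa$, computable from $\Delta$, such that $\|s(\y)\|_\infty\le\kappa$ for every vertex $\y$ of $\cS$.
\end{claim}

\begin{cpf}
Let $\z$ be elementary in $\cL$.
By (F1), $\z$ is a sum of elementary vectors of $\cL'$ with disjoint supports.
There are at most $|X|+1$ summands.
Otherwise, their span would meet $\ker s\subseteq\cL$ in dimension at least two, contradicting the minimality of the support of $\z$.
Thus $s(\z)$ is an integer vector with $\|s(\z)\|_\infty\le|X|+1$.
The vector $s(\mbf D\z)$ arises from it by scaling entries by ratios of integers in $[1,\Delta]$, and these vectors span $\cV_0$.
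Consequently, up to isomorphism, $(X,\cV_0,\Gamma,g)$ belongs to a finite list that is computable from $\Delta$.

Write a vertex $\y$ of $\cS$ as a sum of nonnegative elementary vectors $\mbf u$ of $\cL'$.
Call $(s(\mbf u),\phi(\mbf u))\in\{0,\pm1\}^X\times\Gamma$ the type of $\mbf u$, and let $\mu$ count the summands of each type.
Then $\mu$ belongs to the set $\mcf U$ of nonnegative integer vectors, indexed by $\{0,\pm1\}^X\times\Gamma$, whose weighted sum of types lies in $\cV_0\times\{g\}$.
Moreover, $\mu$ is componentwise minimal in $\mcf U$.
If not, some nonempty subsum $\y'$ of $\y$ has $s(\y')\in\cV_0$ and $\phi(\y')=0$.
Then $\y\pm\y'\in\cS$ by~\eqref{eqV}, which is impossible for a vertex.
By Dickson's lemma, $\mcf U$ has finitely many minimal elements, and they can be found by a Hilbert basis computation.
Let $\kappa$ be the largest $\ell_1$-norm of a minimal element, taken over the finite list above.
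\end{cpf}

For each $\sigma\in\cV_0\cap\{-\kappa,\dots,\kappa\}^X$, define
\[
\cS_\sigma:=\conv\{\y\in\cL'\cap\Z_+^E:\phi(\y)=g,\ s(\y)=\sigma\}.
\]
These sets lie in $\cS$ by~\eqref{eqV}, and together they contain every vertex of $\cS$.
To describe $\cS_\sigma$, negate the coordinates $j\in X$ of $\widehat\cL$ with $\sigma_j<0$.
Consider the convex hull of the nonnegative integer vectors $(\y,\z)$ of the resulting space that satisfy
\[
\phi(\y)=g\qquad\text{and}\qquad z_j\equiv|\sigma_j|\pmod{\kappa+1}\quad\text{for all }j\in X.
\]
Lemma~\ref{lemGroup} applies to this hull, with a group of order at most $\Delta(\kappa+1)^{|X|}$.
The inequalities $z_j\ge|\sigma_j|$ are valid for it, and the face on which they are all tight projects onto $\cS_\sigma$.

Discard the empty sets $\cS_\sigma$ using linear programming.
If none remains, then $\cS$ is empty.
Otherwise, $\cS$ is a pointed polyhedron with recession cone $\cV\cap\R_+^E$, so
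\[
\cS=\overline{\conv}\Big(\bigcup_\sigma\cS_\sigma\Big)+(\cV\cap\R_+^E).
\]
Balas's formulation~\cite{Balas} describes the closed convex hull of a union of nonempty polyhedra, using their formulations and one more inequality for each.
The number of vectors $\sigma$, the group order, and $|X|$ are bounded by computable functions of $\Delta$.
The total size is thus at most such a function times $m^{c_0}$, or times $m^2$ if $M$ is cographic.
Our bounds on $m$ give the general statement and (b).
Each step above takes polynomial time up to a factor computable from $\Delta$.
\qed

\section{Necessity of Condition (ii)}\label{secLower}

We prove Theorem~\ref{thmLower} by finding the correlation polytope
\[
\mathrm{COR}(d):=\conv\{\mbf w\mbf w^\top:\mbf w\in\{0,1\}^d\}
\]
as a linear image of a face.
Every extended formulation of $\mathrm{COR}(d)$ has size at least $1.5^d$~\cite{KW}.
The layout follows the idea of grid tiling reductions~\cite{Marx}; see also~\cite{AFHMS}.

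Fix $r\ge2$, let $\ell\ge1$, and set $N:=4^\ell$.
We build a planar digraph $H$ from two kinds of gadgets, both based on the grid graph on $\{1,\dots,N\}^2$.
Each gadget has {\bf terminals}, which have no incoming arcs, and {\bf sides}, which are boundary paths with vertices numbered $1,\dots,N$.

In a {\bf node gadget}, each edge is directed away from the diagonal, and the terminals are the diagonal vertices.
Each of the four boundary paths is a side, numbered starting from its end in $\{(1,N),(N,1)\}$.
The terminal $(a,a)$ reaches $(i,j)$ exactly when $i\le a\le j$ or $j\le a\le i$.
On each side it therefore reaches an initial segment, of length $a$ on two sides and $N+1-a$ on the other two.
In particular, the length on any one side determines the terminal.

In the {\bf edge gadget} of a nonempty relation $R\subseteq\{1,\dots,N\}^2$, each edge is directed towards $(1,1)$.
The sides are the two boundary paths at $(1,1)$, numbered starting from that corner.
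For each $(a,a')\in R$, we add a pendant terminal with an arc to $(a,a')$.
It reaches initial segments of lengths $a$ and $a'$ on the two sides.

To {\bf join} two sides, we add $N$ new sinks, where the $j$th sink receives an arc from the $j$th vertex of each side.
Arrange node gadgets in an $r\times r$ array, and reflect every other one from left to right in a chessboard pattern.
Facing sides of neighboring gadgets are then numbered in the same direction.
Between each two neighbors, place an edge gadget with its corner $(1,1)$ at the end where the numbering starts, and join its sides to the two facing sides.
The resulting digraph $H$ is planar.
It has $k\le3r^2$ gadgets and $n=\Theta(r^216^\ell)$ vertices.

Let $\mcf P$ be the convex hull of the vectors $\pi\in\Z^{V(H)}$ such that
\begin{equation}\label{eqLower}
\pi\ge\mbf0,\qquad\pi_u\le\pi_v\ \text{ for each arc }uv,
\end{equation}
and $\pi(T)$ is odd for the terminal set $T$ of each gadget.
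Write~\eqref{eqLower} as $\mbf C\pi\ge\mbf0$.
The matrix $\mbf C$ is TU.
Its row matroid is the graphic matroid of $H$ with one added vertex adjacent to all others, which is an apex graph.
The terminal sets are disjoint, so the parity conditions define a coset $\pi^0-\mbf Q\Z^n$ with $|\det\mbf Q|=2^k$.
Set $\A:=\mbf C\mbf Q$ and $\mbf b:=\mbf C\pi^0$.
Then $\A$ is strictly $2^k$-modular, $\mbf b\in\Span(\A)$, and $\PI$ is affinely isomorphic to $\mcf P$.

The inequalities $\pi(T)\ge1$ are valid for $\mcf P$.
Let $\mcf F_1$ be the face on which they are all tight.
Each integer point of $\mcf F_1$ selects one terminal in each gadget.
For each joining sink $z$ and the terminal set $T$ of either adjacent gadget, the inequality
\[
\pi_z\ge\pi(\{t\in T:t\text{ reaches }z\})
\]
holds at the integer points of $\mcf F_1$, and hence on $\mcf F_1$.
Let $\mcf F_2$ be the face of $\mcf F_1$ on which all these inequalities are tight.
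At an integer point of $\mcf F_2$, the selected terminals reach equally long segments on any two joined sides.
Conversely, given a selection with this property, the incidence vector of the set of vertices that it reaches lies in $\mcf F_2$.
By choosing the relations $R$, we can thus impose any nonempty relation on the terminals selected in two neighboring node gadgets.

Identify the terminals of each node gadget with the pairs $(\mbf u,\mbf v)\in\{0,1\}^\ell\times\{0,1\}^\ell$.
Require that neighbors in a row agree on $\mbf u$ and that neighbors in a column agree on $\mbf v$.
At each position $(i,i)$, also require $\mbf u=\mbf v$ as part of one incident relation.
The feasible selections are exactly those in which position $(i,j)$ selects $(\mbf w^i,\mbf w^j)$, for arbitrary $\mbf w^1,\dots,\mbf w^r\in\{0,1\}^\ell$.
Map $\pi$ to the block matrix whose $(i,j)$ block is $\sum\pi_{(\mbf u,\mbf v)}\mbf u\mbf v^\top$, summed over the terminals at position $(i,j)$.
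This linear map sends $\mcf F_2$ onto $\mathrm{COR}(r\ell)$.

Hence, every extended formulation of $\PI$ has size at least $1.5^{r\ell}$.
Since $1.5^7>16$, this exceeds $n^{r/7}$ for all large $\ell$.
The value $\Delta=2^k\le8^{r^2}$ does not depend on $\ell$, which proves Theorem~\ref{thmLower}.
\qed

\section{A proof of Corollary~\ref{corRHS}}

As in Section~\ref{secProof}, assume that $F$ is 3-connected.
Let $I$ be the support of $\mbf d$, and let $\A_i$ be the $i$th row of $\A$.
For each $i\in I$, introduce an integer variable $t_i$ and replace the $i$th inequality by
\[
\A_i\x-\sgn(d_i)(|d_i|+1)t_i\le b_i\qquad\text{and}\qquad-(|d_i|+1)t_i\le|d_i|.
\]
Every integer solution has $\mbf t\ge\mbf0$, so $\PI$ is the face $\mbf t=\mbf0$ of the new integer hull.
All inequalities are tight when $\A\x=\mbf b-\mbf d$ and $t_i=-|d_i|/(|d_i|+1)$.
Thus, the new system satisfies Condition (iii).
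Its row matroid arises from $M(\A^\top)$ by series extensions and adding coloops.
These operations preserve Condition (ii), and they preserve being cographic.

A nonsingular maximal square submatrix contains at least one of the two rows for each $i\in I$.
Expand its determinant along the second of these rows if that row is present, and along the column of $t_i$ otherwise.
Up to sign, the result is an $n\times n$ subdeterminant of $\A$ times $\prod_{i\in I}(|d_i|+1)\le2^k$.
Hence, the new matrix is $\Delta'$-modular for some $\Delta'\le2^k\Delta$, and strictly so if $\A$ is strictly $\Delta$-modular.
It has at most $n+k$ columns, and Theorem~\ref{thmMain} completes the proof.
\qed

\section{Extended formulations for a graphic family}

We close with an example outside the cographic setting.
Let $F$ be a 3-connected apex graph, and let $G$ be a connected simple graph with no $F$-minor.
Choose $v_0\in V(G)$, $\gamma\in\Z^{V(G)}$, and $g\in\Z$.
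With $\pi_{v_0}$ fixed to zero, consider the integer solutions of
\[
\gamma^\top\pi\equiv g\pmod\Delta,\qquad z_{uv}\ge\pi_v-\pi_u,\qquad z_{uv}\ge0,
\]
where $(u,v)$ ranges over the ordered pairs of adjacent vertices.
For complete graphs and $\Delta=2$, this is the system of Cevallos et al.~\cite{CWZ} that is used in~\cite{PWX} to rule out graphic matroids.

If the congruence is solvable, parametrize its solutions as in Section~\ref{secLower}.
This gives a strictly $\Delta'$-modular translated cone with $\Delta'\le\Delta$.
Substituting $\pi_{uv}:=\pi_u+z_{uv}$ turns the inequalities into $\pi_{uv}\ge\pi_v$ and $\pi_{uv}\ge\pi_u$.
The row matroid is therefore obtained from $M(G)$ by series and parallel extensions.
By Whitney's 2-isomorphism theorem, $M(G)$ has no $M(F)$-minor, so Condition (ii) holds.
Theorem~\ref{thmMain} gives a formulation of the integer hull of size $\Delta^2|V(G)|^{O(1)}$.
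Whenever $G$ is not planar, the row matroid is not cographic, and the theorem of~\cite{PWX} does not apply.

\end{document}
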